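# Finding Augmenting Paths in Undirected Graphs Is Easier than It Seemed

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be an undirected graph with n vertices, m edges, positive integer capacities and maximum flow value v. Karger and Levine showed how to find r augmenting paths in G deterministically in O(m + rn√v) time when G is simple, and within logarithmic factors of that time in general. We give a simpler, self-contained proof. The algorithm is one loop with no parameters, and it uses only arrays and lists. Started from an acyclic integral flow, such as the zero flow, it meets the bound for all integer capacities, so it finds a maximum flow in O(m + nv^{3/2}) time. A starting flow with cycles needs one standard preprocessing step. We also give a short proof of the known Õ(m + nv) expected time bound, which implies the randomized bounds of the original paper.

## 1 Introduction

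This paper concerns maximum flows of small value in undirected graphs with integer capacities. The algorithm of Ford and Fulkerson [8] spends O(m) time on each augmenting path. The main result of Karger and Levine [13, Theorems 3.14 and 7.5] is that O(n√v) amortized time per path suffices in simple graphs, and Õ(n√v) in graphs with capacities, beyond a linear or near-linear initial cost. (Õ hides powers of log n.) From this they derived several flow algorithms, including randomized ones with expected times Õ(m + nv^{5/4}) and Õ(m + n^{11/9}v).

Faster algorithms have since appeared. Karger and Levine themselves reached Õ(m + nv) expected time [14]. For polynomially bounded capacities, almost-linear time is possible even in directed graphs [4], and a recent preprint announces near-linear expected time [19]. These last results need far more machinery. Our aim is a short proof.

The plan of [13], which we keep, is to search only the edges that carry flow and a spanning forest of the others. This is cheap because an acyclic flow uses O(n√v) edges. Bounds of that kind go back to Galil and Yu [10] and Henzinger, Kleinberg and Rao [11], and short proofs by topological ordering are now known [17, 2]. The remaining work is to keep the flow acyclic and the forest up to date. Karger and Levine cancel cycles repeatedly. For the forest they use either a dynamic connectivity structure, which costs logarithmic factors, or batches of augmentations inside a doubling search for v.

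We replace this work with two observations.

* If the search prefers arcs that cancel flow, then no cycle ever forms.
* If some unused edges are split into successive spanning forests, then the ith forest can be ignored for the next i − 1 rounds.

The same counting lemma then bounds both the number of edges carrying flow and the number of times edges are reconsidered. Table 1 compares the proofs.

| Task | Karger and Levine [13] | This paper |
|---|---|---|
| Keep the flow acyclic | repeated cycle cancelling | a tie-breaking rule |
| Supply unused edges | certificates for batches of ⌈√(m/n)⌉ paths, justified by a cut argument | one forest per path |
| Cope with unknown v | outer doubling loop | nothing extra |
| Handle capacities | second structure theorem, weighted certificates, dynamic trees | nothing extra |
| Time from the zero flow, with capacities | Õ(m + nv^{3/2}) | O(m + nv^{3/2}) |

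*Table 1: Ingredients of the two deterministic algorithms. Both use the forest decomposition of Nagamochi and Ibaraki [15], which we prove below.*

The forests also give a short route to the randomized bounds. The proof of the Õ(m + nv) bound in [14] relies on the edge strengths of Benczúr and Karger [1]. Cen, Cheng, Panigrahi and Sun [3] deduce it quickly from a sparsification theorem for directed graphs, whose proof uses strengths, Chernoff bounds and a bound on the number of small cuts. We need only an averaging step and a union bound.

Section 2 fixes notation. Section 3 proves the main theorem. Section 4 treats starting flows with cycles and derives the deterministic flow bounds. Section 5 proves the randomized bound, and Section 6 concludes.

## 2 Notation and definitions

Our notation is as follows.

| Symbol | Meaning |
|---|---|
| G = (V, E) | the graph, with n vertices and m edges |
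| s, t | the source and the sink |
| v | the maximum flow value |
| f(x, y) | the flow from x to y, with f(y, x) = −f(x, y) |
| E_f | the edges with nonzero flow; the others are *unused* |

Capacities are positive integers, and arithmetic on them takes constant time. All flows are integral and have value |f| ≥ 0. A graph is *simple* if it has unit capacities and no parallel edges. After linear-time preprocessing we may assume that G is connected and has no loops or parallel edges. Thus n ≤ m + 1 and v ≥ 1.

An arc (x, y) is *residual* if f(x, y) is less than the capacity of the edge xy. In particular, an unused edge is residual in both directions. An *augmenting path* is an s–t path of residual arcs, and one exists exactly when f is not maximum [8]. As in [13], we count one augmentation for each unit of flow.

**Definition 2.1** A flow f is *acyclic* if the arcs (x, y) with f(x, y) > 0 form an acyclic directed graph.

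**Definition 2.2** An edge set A *spans* an edge set B if the ends of each edge of B are joined by a path in A. A *chain* is a sequence of edge sets, each of which spans the next. We pad finite chains with empty sets.

Spanning is transitive, so each set in a chain spans all the later ones. A chain remains a chain if its first set is dropped or enlarged. The termwise union of two chains is a chain.

## 3 Finding augmenting paths with one loop

We prove three structural facts and then combine them into an algorithm.

### 3.1 Structure theorems

#### 3.1.1 Acyclic flows are sparse

The first fact is Theorem 7.1 of [13]. The proof follows the topological-order arguments of Rubinstein, Schramm and Weinberg [17] and of van den Brand, Song and Weng [2].

**Theorem 3.1** *If f is acyclic, then |E_f| ≤ 2n√|f|.*

We state the counting step separately because we will use it again.

**Lemma 3.2** *Suppose some items have positive integer lengths, at most a items have any one length, and the total length is at most aL. Then there are at most 2a√L items.*

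*Proof.* At most a√L items have length at most √L. By the bound on total length, at most a√L items are longer. ∎

*Proof of Theorem 3.1.* Number the vertices 1, …, n so that all flow goes from lower to higher numbers. Let the length of an edge be the difference between its ends. Fewer than n edges have any one length.

No flow enters a prefix {1, …, j}, so at most |f| units leave it, on at most |f| edges. Summing over j shows that E_f has total length at most n|f|. Apply Lemma 3.2. ∎

#### 3.1.2 Cancelling first prevents cycles

Call an arc (x, y) *cancelling* if f(x, y) < 0. Such an arc is always residual. Let H be an edge set containing E_f. A *cancel-first search* of H grows a tree from s. Each step adds a residual arc of H from the tree to a new vertex, choosing a cancelling arc whenever one is available.

The search reaches t exactly when H contains an augmenting path. It takes O(n + |H|) time: keep the cancelling candidates and the other candidates in two lists, and discard a candidate when its head turns out to be in the tree already.

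**Theorem 3.3** *Suppose f is acyclic and a cancel-first search reaches t. Then sending one unit along the tree path P from s to t gives an acyclic flow f′.*

*Proof.* A cycle of positive f′-flow must contain an arc (x, y) with f(x, y) ≤ 0 < f′(x, y). This arc lies on P and has f(x, y) = 0, so it is not cancelling. Let X be the vertex set of the tree just before the arc was added.

No cancelling arc leaves X, which means that f sends no flow into X. No arc of P enters X either, since P visits vertices in the order in which they were reached. Hence f′ sends no flow into X. The cycle leaves X along (x, y) and cannot return, a contradiction. ∎

#### 3.1.3 Any edge set splits into a chain of forests

The last fact is due to Nagamochi and Ibaraki [15]. We include a proof.

**Theorem 3.4** *Any set B of edges on V, with parallel edges allowed, can be partitioned into a chain of forests F_1, F_2, … in O(n + |B|) time.*

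*Proof.* Give each vertex a count, initially zero. Repeatedly choose an unscanned vertex x of largest count and mark it scanned. For each edge xy of B with y unscanned, add one to the count of y and put xy in F_i, where i is the new count. Each vertex has at most one F_i-edge to an earlier vertex, so F_i is a forest.

We claim that the current vertex x and all unscanned vertices of count at least i always lie in one tree of F_i. A vertex whose count reaches i is joined to x in F_i, which preserves the claim. When a new current vertex is chosen, either its count is at least i and it is already in that tree, or no unscanned vertex has count at least i. This proves the claim. An edge xy enters F_{i+1} only when y already has count i, so F_i spans F_{i+1}.

For the time bound, keep the unscanned vertices in doubly linked lists indexed by count, with a pointer to the highest nonempty list. The pointer rises by at most one per edge, so it moves O(|B|) steps in all. ∎

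### 3.2 An algorithm based on deferring edges

We keep the unused edges in buckets, where B_j holds the edges to be reconsidered in round j. Each round splits its bucket into forests, uses the first, and deals the others into later buckets. Certificates have long been used to maintain connectivity [6]. Here we exploit the fact that an augmentation changes only the edges we offered to the search.

```
DeferAugment(G, f)

Input:  graph G, acyclic flow f
Output: a maximum flow

B_1 ← E − E_f; all other buckets are empty
for j = 1, 2, ...
  (1) empty B_j and split it into a chain of forests F_1, F_2, ...
  (2) for each i ≥ 1, add F_{i+1} to B_{j+i}
  (3) H ← E_f ∪ F_1; run a cancel-first search of H;
      if it does not reach t, return f
  (4) augment f by one unit along the tree path to t
  (5) add the edges of H that are now unused to B_{j+1}
```

Step (1) ignores capacities. It produces fewer than n nonempty forests, so the buckets fit in a circular array of n lists.

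**Theorem 3.5 (Main theorem)** *Let G be an undirected graph with positive integer capacities, and let f be an acyclic integral flow. Then DeferAugment(G, f) returns a maximum flow. For every r ≤ v − |f|, its first r + 1 rounds, which include its first r augmentations, take O(m + rn√v) time.*

We use one lemma for correctness and one for the cost of the buckets.

**Lemma 3.6** *At the start of round j, the buckets B_j, B_{j+1}, … form a chain and partition the unused edges.*

*Proof.* This holds for j = 1. After step (2) of round j, the buckets B_{j+1}, B_{j+2}, … are the termwise union of their old contents with F_2, F_3, …. They therefore form a chain, and they partition E − H. Step (4) changes the flow only on H. Step (5) adds the unused edges of H to the first set of the chain. ∎

**Lemma 3.7** *If there are at least R rounds, then the buckets emptied in rounds 2, …, R have total size at most 6nR^{3/2}.*

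*Proof.* When round j adds an edge to a bucket B_k with k ≤ R, call this a *move* of length k − j. We must count the moves.

In one round, step (2) makes fewer than n moves of each length. Step (5) makes fewer than 2n moves, since each edge it adds lies in F_1 or on the augmenting path. So at most 3nR moves have any one length.

The first move of an edge occurs either in step (2) of round 1 or in some step (5). In the former case the edge belongs to one of the forests F_2, …, F_R of round 1. So at most nR + 2nR distinct edges ever move. An edge placed in B_k stays there until round k, so the moves of one edge have total length less than R. The total length of all moves is thus at most 3nR · R.

Apply Lemma 3.2 with a = 3nR and L = R. ∎

*Proof of Theorem 3.5.* In round j, the forest F_1 spans the bucket B_j from which it came, so by Lemma 3.6 it spans all unused edges. Given an augmenting path in G, replace each of its unused edges by a path in F_1. The result is a residual s–t walk in H. Hence the algorithm stops exactly when the flow is maximum.

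By Theorem 3.3 the flow stays acyclic, so Theorem 3.1 gives |H| = O(n√v). Round j therefore takes O(|B_j| + n√v) time. Round 1 also takes only O(m) time, which settles the case r = 0. For 1 ≤ r ≤ v, Lemma 3.7 with R = r + 1 bounds the total by

O(m + nr^{3/2} + rn√v) = O(m + rn√v). ∎

## 4 Applications of the main theorem

Starting from the zero flow gives the first flow bound of [13], now with no logarithmic loss for capacities.

**Corollary 4.1** *A maximum flow in an undirected graph with positive integer capacities can be found deterministically in O(m + nv^{3/2}) time.*

The algorithms of [13] accept a starting flow with cycles and replace it by an acyclic flow of the same value. We need to do this only once. The next corollary thus gives Theorems 3.14 and 7.5 of [13] in full.

**Corollary 4.2** *Given any integral flow f and any r ≤ v − |f|, a flow of value |f| + r can be found deterministically in O(m + rn√v) time if G is simple, and in O(m log n + rn√v) time for general integer capacities. The same time suffices to decide whether it is maximum.*

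*Proof.* We make f acyclic and apply Theorem 3.5.

In a simple graph, use the usual depth-first procedure. Maintain a path of flow-carrying arcs, restarting at any unfinished vertex when the path is empty. If the last vertex sends no flow to an unfinished vertex, declare it finished and retreat. Otherwise advance along such an arc. If that closes a cycle, erase the flow on the cycle and cut the path back to the repeated vertex. Each arc is examined once, so this takes O(m) time. Every surviving arc points to a vertex that finished before its tail, so the result is acyclic.

With capacities, Sleator and Tarjan [18] show how to cancel all cycles of a flow in O(m log n) time, preserving its value and integrality. ∎

This last case, a supplied flow with cycles in a graph with capacities, is our only use of dynamic trees. None of our maximum flow bounds depends on it.

The second deterministic bound follows by combining fast augmentation with blocking flows, as in [13].

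**Corollary 4.3** *A maximum flow in a simple undirected graph can be found deterministically in O(nm^{2/3}v^{1/6}) time.*

*Proof.* In a simple graph, k phases of Dinitz's algorithm [5] take O(mk) time and leave O(n²/k²) units of flow to be found [7]. Finishing with Corollary 4.2 gives total time O(mk + n³√v/k²). For an absolute constant C, this is at most Cmk once k ≥ nv^{1/6}/m^{1/3}. Try k = 1, 2, 4, …, abandoning each attempt after Cmk steps. ∎

## 5 An Õ(m + nv)-time algorithm

We now recover the randomized bounds of [13] by proving the stronger bound of [14]. As in [14], we look for each path in a random sample and double the sample size upon failure. Sampling by forest index comes from Fung, Hariharan, Harvey and Panigrahi [9]. Describing a cut by the tree edges that cross it comes from Karger [12]. From Section 3 we need only Theorem 3.4.

In this section, regard an edge of capacity u as u parallel unit edges. Let F_1, F_2, … be the chain that the scan of Theorem 3.4 produces for this multigraph, and put G_K = F_1 ∪ … ∪ F_K. Let e(y, j) be the edge that raised the count of y to j, if there is one.

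Let K be a power of two and let ℓ = 1 + log₂ K. A *draw* chooses k from {1, 2, 4, …, K}, then j from {1, …, k}, then y from V, all uniformly. It returns e(y, j) if that edge exists. For j ≤ K, some choice of k lies in [j, 2j), so each edge of F_j is returned with probability at least 1/(2jnℓ).

**Theorem 5.1** *Let f be a flow using only edges of G_K, with K ≥ 2|f| and r = v − |f| ≥ 1. With probability at least 6/7, a sample of at least*

N_r = 8nℓ(v/r) ln(16nK)

*independent draws contains an augmenting path.*

*Proof.* Fix a vertex set X containing s but not t. Call an edge crossing this cut *open* if it is residual in the direction leaving X. Let c_j and a_j count the crossing edges and the open edges of F_j. Let c and a be their sums over j ≤ K.

*Many crossing edges are open.* Since the forests form a chain, c_i = 0 implies c_j = 0 for all j > i. So either each of F_1, …, F_K crosses the cut or G_K contains the whole cut. Hence c ≥ min(K, v). A crossing edge that is not open carries one unit out of X, and an open edge carries at most one unit in. Therefore |f| ≥ (c − a) − a, and

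a/c ≥ (1 − |f|/c)/2 ≥ min(1/2, r/v)/2 ≥ r/(4v).

Write ε = r/(4v).

*One forest crosses the cut rarely enough.* Exchanging the order of summation gives

Σ_{i=1}^{K} Σ_{j=i}^{K} a_j/j = a ≥ ε Σ_{i=1}^{K} c_i.

Indices i with c_i = 0 contribute nothing to either side, and c ≥ 1. So some i ≤ K satisfies

c_i ≥ 1 and Σ_{j=i}^{K} a_j/j ≥ εc_i.

Choose such an i, put q = c_i, and let A_X be the set of open edges in F_i ∪ … ∪ F_K. One draw hits A_X with probability at least εq/(2nℓ). The whole sample thus misses A_X with probability at most (16nK)^{−q}.

*Few sets A_X are possible.* Suppose we know i, the q crossing edges of F_i, and which end of each lies in X. The ends of any edge xy of F_i ∪ … ∪ F_K are joined by a path in F_i. The edge xy crosses the cut exactly when this path crosses it an odd number of times. In that case the first crossing tells us whether x is in X, and f then tells us whether xy is open. So these data determine A_X. For a given q, at most K(2n)^q ≤ (2nK)^q different sets can arise.

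The probability of missing some A_X is therefore at most Σ_{q≥1} 8^{−q} = 1/7. If none is missed, the sample has a residual arc leaving every such X, so it contains an augmenting path. ∎

This gives the following algorithm.

```
SampleAugment(G)

f ← 0
repeat
  K ← the least power of two greater than 2|f|
  for N = n, 2n, 4n, ..., Kn, until a path is found
      H ← N fresh draws if N < Kn, and all of G_K otherwise
      search H for an augmenting path
  if no path was found, return f
  augment f by one unit along the path
```

**Theorem 5.2** *A maximum flow in an undirected graph with positive integer capacities can be found by a Las Vegas algorithm in O(m log n + nv log³ n) expected time.*

*Proof.* Since K never decreases, f uses only edges of G_K. By Theorem 5.1, G_K contains an augmenting path whenever f is not maximum. So the output is always correct.

The multigraph need not be written out. As in [16], the scan can handle all copies of an edge at once, raising a count by the capacity. With a heap this takes O(m log n) time. For each y, record the original edges in the order in which they raised its count. From these lists, extend the table of edges e(y, j), j ≤ K, as K grows. Since K ≤ 4v, this costs O(nv) in all, and each draw then takes constant time.

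An attempt of size N takes O(N) time. Suppose r ≥ 1 units remain to be found. The attempts with N < N_r cost O(N_r) together. Each later attempt doubles the size and fails with probability at most 1/7. The expected time for this augmentation is thus O(N_r). The final, unsuccessful repetition costs O(nK) = O(nv).

To keep the logarithms in terms of n, stop if |f| reaches n³ and run Dinitz's algorithm [5] on G instead. In that case it takes O(n²m) = O(nv) time. Then K ≤ 4n³ throughout, so N_r = O(n(v/r) log² n). Summing over at most n³ distinct values of r gives O(nv log³ n). ∎

This implies the Õ(m + nv^{5/4}) and Õ(m + n^{11/9}v) bounds of [13]. On simple graphs, where v < n, the expected time is Õ(n²).

## 6 Conclusion

The fast augmentation theorem of Karger and Levine follows from a tie-breaking rule, the fact that the union of two chains is a chain, and one counting lemma used twice. The same forests give the Õ(m + nv) randomized bound without edge strengths.

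It is natural to ask for an equally simple deterministic algorithm running in Õ(m + nv) time. An acyclic flow can use Θ(n√v) edges [13], so such an algorithm could not afford to search all of E_f for every path. Theorem 5.1 shows that much smaller edge sets suffice on average, but we do not know a simple deterministic way to choose them.

## References

[1] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.* 44, 2015.

[2] J. van den Brand, Z. Song and A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[3] R. Cen, Y. Cheng, D. Panigrahi and K. Sun. Sparsification of directed graphs via cut balance. *ICALP*, 2021. arXiv:2006.01975.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[5] E. A. Dinitz. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Math. Dokl.* 11, 1970.

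[6] D. Eppstein, Z. Galil, G. F. Italiano and A. Nissenzweig. Sparsification: a technique for speeding up dynamic graph algorithms. *J. ACM* 44, 1997.

[7] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM J. Comput.* 4, 1975.

[8] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canad. J. Math.* 8, 1956.

[9] W. S. Fung, R. Hariharan, N. J. A. Harvey and D. Panigrahi. A general framework for graph sparsification. *SIAM J. Comput.* 48, 2019.

[10] Z. Galil and X. Yu. Short length versions of Menger's theorem. *STOC*, 1995.

[11] M. R. Henzinger, J. Kleinberg and S. Rao. Short-length Menger theorems. Technical report, 1997.

[12] D. R. Karger. Minimum cuts in near-linear time. *J. ACM* 47, 2000.

[13] D. R. Karger and M. S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. *STOC*, 1998.

[14] D. R. Karger and M. S. Levine. Fast augmenting paths by random sampling from residual graphs. *SIAM J. Comput.* 44:320–339, 2015. Preliminary version in *STOC*, 2002.

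[15] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica* 7, 1992.

[16] H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM J. Discrete Math.* 5, 1992.

[17] A. Rubinstein, T. Schramm and S. M. Weinberg. Computing exact minimum cuts without knowing the graph. *ITCS*, 2018. arXiv:1711.03165, Lemma 5.4.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.

[19] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.
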